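\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, enumerate, mathtools, natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{\bm{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax Rates for Difference-in-Differences \\ with an Unknown Ordered Effective Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effective treatment approach to difference-in-differences replaces a $T$-period treatment path with a summary chosen in advance.
We ask how well path-specific effects can be estimated when the right summary is unknown.
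We assume parallel trends, bounded outcome changes, a non-negligible share of never-treated units, and a mean effect that is a function of bounded variation of an unknown scalar stock with order-preserving updates.
For binary treatment, no covariates, large $T$, and $N \le 2^{T/5}$ units, the minimax mean squared error has exact order $\min\{1, T\sqrt{\kappa/N}\}$, where $\kappa$ bounds the dependence between past and future treatments.
Thus, for a fixed small error, order $T^2$ units are necessary and sufficient under Markov treatment.
Under logit selection on a bounded scalar unit effect with time-varying loadings, the order is $T^{5/2}$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Difference-in-differences (DiD) is often applied to treatments that switch on and off.
An outcome may then depend on the whole treatment history, and a binary treatment observed for $T$ periods has $2^T$ histories.
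Most of them appear in the sample once or not at all.

\cite{yanagi2023} responds by replacing the history with a low-dimensional \textit{effective treatment}.
The three leading choices are whether the unit has been treated, when it was first treated, and how often it has been treated.
The researcher fixes one of them, and the resulting estimand remains a proper average of causal effects when the choice is wrong.
That paper does not try to recover the true summary or the effect of each path.
This leaves open how much more the data could deliver.

We answer this question under a property that the three choices share.
Each is a scalar stock, updated every period by a rule that preserves order: of two units given the same treatment today, the one with the higher stock does not fall behind.
Distributed lags and nonlinear models of capital or habit accumulation have this property too.
We assume that the mean effect of a path is a function of bounded variation of \textit{some} such stock.
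The update rules are unknown, need not be smooth, and may change every period.
The stock may take a different value on every path.

Our main result is the minimax rate for estimating all path-specific effects, with squared error averaged over the population of paths.
We maintain parallel trends, bounded outcome changes, and overlap with never-treated units.
For binary treatment without covariates, large $T$, and $N \le 2^{T/5}$, the rate is
\begin{align*}
	\min \big\{ 1, \; T \sqrt{\kappa / N} \big\},
\end{align*}
with no logarithmic gap between the upper and lower bounds.
Here $\kappa$ measures how strongly past and future treatments depend on each other.
It is at most $2$ for Markov treatment, so order $T^2$ units suffice even when almost every treated unit in the sample has its own path.
No estimator can manage with fewer.
When treatment is selected by a logit model with a bounded scalar unit effect and time-varying loadings, the exact requirement rises to $T^{5/2}$.

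We also determine how many levels an effective treatment needs.
Under independent treatment, an ordered summary with order $T/\delta$ levels approximates the effects with squared error $\delta$.
For $2^{-T/10} \le \delta \le c$, with $c$ a small constant, this many levels can be necessary.
A summary fixed in advance needs exponentially many levels to achieve a small error across the same class.

\bigskip

This study builds on \cite{yanagi2023}, who adapts the effective treatments of \cite{manski2013} to panels, and is related to the DiD methods of \cite{callaway2021} and \cite{dechaisemartin2022}.
\cite{chen2025} derive efficiency bounds for staggered adoption with fixed $T$.
\cite{kramer2026} give minimax bounds for many treatment levels, including a bound of order $s\log(k/s)/N$ when $s$ of $k$ effects are nonzero.
Here there are $2^T$ effects and they need not be sparse.

The closest mathematical work is in complexity theory.
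A thresholded ordered stock is a \textit{monotone read-once branching program} in the sense of \cite{meka2013}.
They show that, under independent uniform inputs, it can be approximated to error $\delta$ by a program of width $O(T/\delta)$.
\cite{gopalan2010} extend such rounding to inputs generated with small memory.
Our upper bound adapts their rounding idea and combines it with a count of programs and the complexity regularization of \cite{barron1991}.
The main contribution is the matching lower bound, which also shows that their width is optimal among ordered approximations.
We know of no earlier lower bound of this order, either for the width or for the sample size.

Results for neighboring classes do not give the answer.
A thresholded linear index has VC dimension $T+1$, a full power of $T$ below our requirement.
Functions that are only known to increase in each treatment cannot be learned from polynomially many observations (\citealp{blum1998}).
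The VC bounds of \cite{ishigami1997} concern automata with a given number of states and worst-case inputs.
The exponent $N^{-1/2}$ is familiar from bivariate isotonic regression (\citealp{chatterjee2018}), but that problem has no counterpart to the dependence on $T$.

\bigskip

Section \ref{sec:setup} defines ordered effective treatments.
Section \ref{sec:approximation} studies the number of levels, and Section \ref{sec:estimation} gives the estimator and the minimax rates.
Proofs and lemmas are in the appendices.

\section{Setup and Ordered Effective Treatment} \label{sec:setup}

We observe $N \ge 2$ units in periods $0, 1, \dots, T$.
Nobody is treated in period $0$.
Unit $i$ has covariates $X_i$, outcomes $Y_{it}$, and a treatment path $D_i = (D_{i1}, \dots, D_{iT}) \in \mathcal{D}^T$, where $\mathcal{D} = \{0, \dots, q-1\}$ and $q \ge 2$.
The baseline outcome $Y_{i0}$ is unaffected by later treatment.
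The final outcome is $Y_{iT} = Y_{iT}(D_i)$, where $Y_{iT}(d)$ is the potential outcome under path $d$.
Write $\Delta Y_i = Y_{iT} - Y_{i0}$, and write $0$ for the never-treated path.

\begin{assumption}[DGP and overlap] \label{as:DGP}
Units are IID, $|\Delta Y_i| \le 1$, and $\bP(D_i = 0 \mid X_i) \ge \varepsilon$ a.s.\ for a fixed $\varepsilon \in (0, 1/2]$.
\end{assumption}

\begin{assumption}[Parallel trends] \label{as:parallel}
$\bE[Y_{iT}(0) - Y_{i0} \mid D_i, X_i] = m(X_i)$ a.s.\ for some function $m$.
\end{assumption}

The function $m(X_i) = \bE[\Delta Y_i \mid D_i = 0, X_i]$ is the outcome regression for never-treated units.
Our target is
\begin{align} \label{eq:tau}
	\tau(d) \coloneqq \bE[Y_{iT}(d) - Y_{iT}(0) \mid D_i = d] = \bE[\Delta Y_i - m(X_i) \mid D_i = d].
\end{align}
This is the average treatment effect for movers in \cite{yanagi2023} under the finest specification, the path itself.
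We measure error by
\begin{align*}
	\| f - \tau \|^2 \coloneqq \sum_{d} \nu(d) \{ f(d) - \tau(d) \}^2,
	\qquad
	\nu(d) \coloneqq \bP(D_i = d) \, \ind\{d \neq 0\}.
\end{align*}

\begin{definition}
An \textit{ordered effective treatment} is a real sequence with constant $H_0$ and
\begin{align*}
	H_t(d) = f_t(H_{t-1}(d), d_t), \qquad t = 1, \dots, T,
\end{align*}
where $f_t(\cdot, z)$ is nondecreasing for each $z \in \mathcal{D}$.
It has \textit{width} $w$ if each $H_t$ takes at most $w$ values.
\end{definition}

\begin{example}[The once, event, and number specifications] \label{ex:three}
These correspond to the updates $\max\{h, \ind\{z \neq 0\}\}$, $\max\{h, (T+1-t)\ind\{z \neq 0\}\}$, and $h + \ind\{z \neq 0\}$, started at $H_0 = 0$.
The second lists event dates in reverse order.
Their widths are $2$, $T+1$, and $T+1$.
\end{example}

\begin{example}[Accumulation]
The update $h + \beta_t z$ gives a distributed lag with coefficients of any sign.
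The update $(h+1)\ind\{z \neq 0\}$ gives the length of the current treatment spell.
Any accumulation equation that is increasing in the existing stock is also covered.
\end{example}

\begin{assumption}[Ordered effects] \label{as:ordered}
There are an ordered effective treatment and a function $g: \mathbb{R} \to [-1,1]$ of total variation at most $V$ such that $\tau(d) = g(H_T(d))$ whenever $\nu(d) > 0$.
\end{assumption}

Neither the updates nor $g$ are known, and the width is unrestricted.
Assumption \ref{as:ordered} is additional to those of \cite{yanagi2023}.
It allows heterogeneous individual effects, but selection on gains must operate through the stock.

\begin{assumption}[Past--future dependence] \label{as:kappa}
For some $\kappa \ge 1$ and each $1 \le t < T$, there are probability mass functions $a_t$ on $\mathcal{D}^t$ and $b_t$ on $\mathcal{D}^{T-t}$ such that $\nu(x, y) \le \kappa \, a_t(x) b_t(y)$ for all $x$ and $y$.
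\end{assumption}

The logarithm of such a constant is an order-infinity R\'enyi measure of dependence (cf.\ \citealp{lapidoth2019}).
In the next two examples, the law of $D_i$ is a mixture of a point mass at $0$ and a law $\Pi$, so that $\nu \le \Pi$.

\begin{example}[Markov treatment] \label{ex:markov}
If $\Pi$ is a Markov chain, possibly inhomogeneous, then $\Pi(x,y) \le \Pi(x) \sum_{z \in \mathcal{D}} \Pi(y \mid z)$, where $\Pi(y \mid z)$ is the law of the future given current treatment $z$.
Hence $\kappa = q$ is admissible.
Independent treatments admit $\kappa = 1$.
\end{example}

\begin{example}[Selection on a unit effect] \label{ex:FE}
Let $q = 2$, and let $\alpha_i \in [-1,1]$ have any distribution.
Suppose that, under $\Pi$,
\begin{align*}
	\bP(D_{it} = 1 \mid D_{i1}, \dots, D_{i,t-1}, \alpha_i) = \Lambda(\gamma_t + \rho_t D_{i,t-1} + \lambda_t \alpha_i),
	\qquad |\lambda_t| \le 1,
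\end{align*}
where $\Lambda$ is the logistic function and $\gamma_t, \rho_t$ are arbitrary.
This is a logit version of the treatment choice equation in \cite{yanagi2023}.
By Lemma \ref{lem:logit}, $\kappa = 3(\sqrt{T} + 2)$ is admissible.
\end{example}

Below, $c$, $C$, and $T_0$ are positive absolute constants whose values may change between appearances.
The \textit{uniform design} is the equal mixture of the point mass at $0$ and the uniform law on $\{0,1\}^T$.

\section{Approximation Analysis} \label{sec:approximation}

Our first result determines how much an ordered effective treatment can be coarsened while remaining ordered and recursive.

\begin{theorem} \label{thm:width}
\begin{enumerate}[(i)]
	\item Under Assumptions \ref{as:ordered} and \ref{as:kappa}, for every $w \ge 1$ there is an ordered effective treatment $\tilde H$ of width $w$ with $\| g(\tilde H_T) - \tau \|^2 \le 2 V \kappa T / w$.
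	\item Consider the uniform design, with $T \ge T_0$ and $2^{-T/10} \le \delta \le c$.
	There is a $\tau$ satisfying Assumption \ref{as:ordered} with $V = 1$ and having the following property.
	If $\tilde H$ is an ordered effective treatment of width $w$ and $\| \tilde g(\tilde H_T) - \tau \|^2 \le \delta$ for some function $\tilde g$, then $w \ge cT/\delta$.
\end{enumerate}
\end{theorem}

Result (i) rounds the stock in each period, at a cost proportional to $\kappa/w$, and adds the $T$ costs.
One might hope that a better rounding would make these errors partly cancel.
Result (ii) shows that, in the worst case, no ordered scheme does better.

\begin{remark}[Specifications fixed in advance]
The summary in (i) must depend on the truth.
Let $D$ be uniform on $\{0,1\}^T$, and let $E(D)$ be any summary with $k$ values.
Independence of the coordinates and Pinsker's inequality give
\begin{align*}
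	2 \sum_{t=1}^T \mathrm{Var}(\bE[D_t \mid E]) \le \sum_{t=1}^T I(D_t; E) \le I(D; E) \le \log k,
\end{align*}
where $I$ is mutual information.
So, for some $t$, the summary explains at most a fraction $2 (\log k)/T$ of the variance of the effect $\tau(d) = d_t$, although this effect has width two.
For the specifications in Example \ref{ex:three}, that fraction tends to zero.
\end{remark}

\section{Estimation and Minimax Rates} \label{sec:estimation}

\subsection{Estimation procedure}

Let $\mathcal{F}_w$ be the set of functions $\tilde g(\tilde H_T)$, where $\tilde H$ is an ordered effective treatment of width $w$ and $\tilde g$ takes values in $[-1,1] \cap N^{-1}\mathbb{Z}$.
Put $\mathrm{pen}(w) = A w (qT + \log N)/N$ with $A = 2000$.
We have not optimized this constant.

\begin{procedure}[Learning the effective treatment] \label{proc}
\hfil
\begin{enumerate}
	\item From the first $\lfloor N/2 \rfloor$ units, form an estimator $\hat m$ of $m$ with $|\hat m| \le 1$.
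	\item For the remaining $N_2 = \lceil N/2 \rceil$ units, set $Z_i = \Delta Y_i - \hat m(X_i)$.
	Let $(\hat w, \hat\tau)$ minimize
	\begin{align*}
		\frac{1}{N_2} \sum_i \ind\{D_i \neq 0\} \{ Z_i - f(D_i) \}^2 + \mathrm{pen}(w)
		\quad \text{over $w \ge 1$ and $f \in \mathcal{F}_w$.}
	\end{align*}
\end{enumerate}
\end{procedure}

Up to rounding and truncation, this is the outcome regression DiD estimator applied to an effective treatment selected from the data.
It requires no knowledge of $V$ or $\kappa$.
Let $r_N = \bE \int (\hat m - m)^2 \, d\bP_X$ be the first-step error.

\begin{theorem} \label{thm:upper}
Under Assumptions \ref{as:DGP}--\ref{as:kappa},
\begin{align*}
	\bE \| \hat\tau - \tau \|^2
	\le C \left\{ \sqrt{\frac{V \kappa T (qT + \log N)}{N}} + \frac{qT + \log N}{N} + r_N \right\}.
\end{align*}
If the stock in Assumption \ref{as:ordered} has width $w$, then also $\bE \| \hat\tau - \tau \|^2 \le C \{ w(qT + \log N)/N + r_N \}$.
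\end{theorem}

The second bound shows that the procedure improves automatically when a coarse specification, such as one in Example \ref{ex:three}, is correct.

\subsection{Lower bound}

Consider the laws that satisfy Assumptions \ref{as:DGP}--\ref{as:ordered} with $q = 2$, $V = 1$, and no covariates.
Among them, let $\mathcal{P}_\kappa$ contain those satisfying Assumption \ref{as:kappa}.
Let $\mathcal{P}^{\mathrm{M}}$ and $\mathcal{P}^{\mathrm{FE}}$ contain those whose paths follow Examples \ref{ex:markov} and \ref{ex:FE}, respectively.
Define
\begin{align*}
	\mathcal{R}(\mathcal{P}) \coloneqq \inf_{\tilde\tau} \sup_{P \in \mathcal{P}} \bE_P \| \tilde\tau - \tau \|^2,
\end{align*}
where the infimum is over all estimators based on the full panel.
The next theorem is our main result.

\begin{theorem} \label{thm:minimax}
For $T \ge T_0$, $2 \le N \le 2^{T/5}$, and $\kappa \ge 1$,
\begin{align*}
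	\mathcal{R}(\mathcal{P}_\kappa) \asymp \min\left\{ 1, T\sqrt{\frac{\kappa}{N}} \right\},
	\quad
	\mathcal{R}(\mathcal{P}^{\mathrm{M}}) \asymp \min\left\{ 1, \frac{T}{\sqrt{N}} \right\},
	\quad
	\mathcal{R}(\mathcal{P}^{\mathrm{FE}}) \asymp \min\left\{ 1, \frac{T^{5/4}}{\sqrt{N}} \right\},
\end{align*}
with constants depending only on $\varepsilon$.
Procedure \ref{proc}, with $\hat m$ the never-treated sample mean, attains all three rates.
The lower bounds remain valid when the law of $D_i$ and the trend $m$ are known, treatment is independent of the potential outcomes, each update is nondecreasing in treatment, and $g$ is nondecreasing with two values.
\end{theorem}

The difficulty is to show that every period contributes its own unknowns.
In our construction the stock ranges over about $W$ integers, and the effect is present if it ends above a threshold.
At each of about $T$ dates, an unknown switch for each even level decides whether the stock moves up by one.
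This gives about $TW$ switches.
We need each switch to determine the effect on its own set of paths, of probability about $W^{-2}$.
Additive updates would not achieve this, because the effects of different switches would accumulate along a path.

We therefore use the treatments between switches to round the stock at random.
A rounding to multiples of $2^k$ erases a discrepancy of one unit with probability $1 - 2^{-k}$.
Coarse roundings erase more, but they use more periods and move the stock farther.
The proof schedules roundings of all scales so that earlier switches are usually forgotten, while the number of periods used and the typical displacement both remain of order $T$.
Comparing the stock with a threshold run backward in time is an idea familiar from coalescing random walks (cf.\ \citealp{toth1998}).

\begin{remark}[Two stocks]
The polynomial rate does not extend to two ordered stocks.
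Let $q = 2$, start at $(0,0)$, and use the update $(h_1, h_2) \mapsto (2h_1 + z, 2h_2 - z)$.
The $2^T$ terminal values are pairwise incomparable in the coordinatewise order.
Hence every function $\tau$ with values in $[0,1]$ is a coordinatewise nondecreasing function of the terminal stock, and the model places no restriction on unobserved paths.
\end{remark}

\begin{remark}[Scope]
Procedure \ref{proc} is a combinatorial search, and we do not claim that it runs in polynomial time.
It relies on the outcome regression and is not doubly robust.
Our model does not tie the intermediate outcomes $Y_{i1}, \dots, Y_{i,T-1}$ to the stock; assumptions that do so could permit faster rates.
\end{remark}

\appendix

\section{Proofs} \label{sec:proof}

We use the following count twice.
Label the values of a width-$w$ stock by $1, \dots, w$ in increasing order in each period, and extend the updates monotonically to unused labels.
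There are $\binom{2w-1}{w} \le 4^w$ nondecreasing maps of $\{1, \dots, w\}$ to itself.
Hence there are at most
\begin{align} \label{eq:count}
	w \, 4^{wqT}
\end{align}
labeled ordered effective treatments of width $w$.

\subsection{Proof of Theorem \ref{thm:width}}

\paragraph{Result (i).}
For $t = T$, the bound in Assumption \ref{as:kappa} holds trivially with $a_T$ the law of $D_i$ and an empty future.
Set $\tilde H_0 = H_0$.
Given $\tilde H_{t-1}$, let $\bar H_t = f_t(\tilde H_{t-1}, d_t)$ and $G(u) = a_t\{x : \bar H_t(x) < u\}$.
Group the finitely many values $u$ of $\bar H_t$ into cells according to $\min\{\lfloor w G(u) \rfloor, w-1\}$.
Let $\tilde H_t$ be the largest value in the cell of $\bar H_t$.
This rounding is nondecreasing, so $\tilde H$ is ordered and has width $w$.
The non-maximal values in any one cell have total $a_t$-probability at most $1/w$.

Let $H^{(t)}$ be the terminal stock obtained by applying the true updates $f_{t+1}, \dots, f_T$ to $\tilde H_t$.
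Thus $H^{(0)} = H_T$ and $H^{(T)} = \tilde H_T$.
Fix a number $u$ and a future path $y$.
The period-$t$ stocks that end above $u$ under $y$ form an upper set.
The indicators $\ind\{H^{(t)} > u\}$ and $\ind\{H^{(t-1)} > u\}$ differ only if $\bar H_t$ lies outside this set and $\tilde H_t$ lies inside it.
At most one cell meets both the set and its complement, and $\bar H_t$ must be a non-maximal value of that cell.
Assumption \ref{as:kappa} therefore bounds the $\nu$-measure of disagreement by $\kappa \sum_y b_t(y)/w = \kappa/w$.
Summing over $t$,
\begin{align*}
	\nu\big( \ind\{\tilde H_T > u\} \neq \ind\{H_T > u\} \big) \le \kappa T / w
	\quad \text{for every $u$.}
\end{align*}
On the finite set of values of $H_T$ and $\tilde H_T$, the function $g$ is a constant plus a linear combination of such indicators, with absolute coefficients summing to at most $V$.
Thus $\sum_d \nu(d) |g(\tilde H_T(d)) - \tau(d)| \le V \kappa T/w$.
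The claim follows because $|g| \le 1$.

\paragraph{Result (ii).}
Apply Lemma \ref{lem:packing} to the uniform law, with $L = c_* = 1$ and $W$ the largest power of two not exceeding $n/(2^{15}\delta)$.
The restrictions on $\delta$ and $T$ ensure that $C_0 n \le W \le 2^{T/8}$.
Put $\tau_j = F_j/2$.
For $j \neq j'$ we have $\nu(F_j \neq F_{j'}) \ge n/(512W) > 32\delta$.

If $\| \tilde g(\tilde H_T) - \tau_j \|^2 \le \delta$, then $\ind\{\tilde g(\tilde H_T) > 1/4\}$ differs from $F_j$ on a set of $\nu$-measure at most $16\delta$.
No such indicator can serve two indices $j$.
By \eqref{eq:count}, there are at most $w \, 4^{2wT} 2^w \le e^{4wT}$ indicators of width $w$.
If every $\tau_j$ has a width-$w$ approximation, it follows that $4wT \ge nW/100$.
Since $n \ge T/200$ and $W \ge n/(2^{16}\delta)$, this gives $w \ge cT/\delta$.
Hence some $\tau_j$ has no approximation of smaller width.
\qed

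\subsection{Proof of Theorem \ref{thm:upper}}

Condition on the first part of the sample, and let $f^*(d) = \bE[Z_i \mid D_i = d]$.
By \eqref{eq:tau} and Jensen's inequality, $\| f^* - \tau \|^2 \le \int (\hat m - m)^2 \, d\bP_X$.
For $f \in \mathcal{F}_w$, define
\begin{align*}
	\ell_{f,i} = \ind\{D_i \neq 0\} \big[ \{Z_i - f(D_i)\}^2 - \{Z_i - f^*(D_i)\}^2 \big],
\end{align*}
and let $\bar\ell_f$ be its average over the second part.
Since $|Z_i|, |f^*| \le 2$ and $|f| \le 1$, we have $|\ell_{f,i}| \le 21$, $\bE \ell_{f,i} = \| f - f^* \|^2$, and $\bE \ell_{f,i}^2 \le 49 \| f - f^* \|^2$.
Bernstein's inequality gives, for $x \ge 0$,
\begin{align*}
	\bP\big( \| f - f^* \|^2 - 2 \bar\ell_f > x \big) \le \exp(-N_2 x / 448).
\end{align*}
By \eqref{eq:count}, $\log |\mathcal{F}_w| \le \log\{ w \, 4^{wqT} (2N+1)^w \} \le 3w(qT + \log N)$.
A union bound over $w$ and $f$ now shows that
\begin{align*}
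	\Xi \coloneqq \sup_{w \ge 1, \, f \in \mathcal{F}_w} \big\{ \| f - f^* \|^2 - 2 \bar\ell_f - 2 \, \mathrm{pen}(w) \big\}
\end{align*}
satisfies $\bP(\Xi > x) \le \exp(-N_2 x/448)$, so that $\bE \max\{\Xi, 0\} \le C/N$.

The definition of $\hat\tau$ gives $\| \hat\tau - f^* \|^2 \le 2 \bar\ell_f + 2 \, \mathrm{pen}(w) + \Xi$ for every $w$ and $f \in \mathcal{F}_w$.
Taking expectations and using the triangle inequality,
\begin{align*}
	\bE \| \hat\tau - \tau \|^2 \le C \inf_{w \ge 1} \Big\{ \min_{f \in \mathcal{F}_w} \| f - \tau \|^2 + \mathrm{pen}(w) \Big\} + C r_N.
\end{align*}
Rounding $g$ to the grid changes it by at most $1/N$, which proves the second claim.
For the first, use Theorem \ref{thm:width}(i) with $w = \lceil \{V \kappa T N / (qT + \log N)\}^{1/2} \rceil$.
\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Upper bounds.}
The never-treated mean, set to zero when there is no such unit, has $r_N \le C/(\varepsilon N)$.
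Also $\log N \le T$ and $\| \hat\tau - \tau \|^2 \le 4$.
The bounds follow from Theorem \ref{thm:upper} and Examples \ref{ex:markov} and \ref{ex:FE}.

\paragraph{Reduction to testing.}
Let $\Pi$ be an $(L, c_*)$-design, as defined before Lemma \ref{lem:packing}, with $c_*$ an absolute constant.
Let $D_i$ follow the equal mixture of $\Pi$ and the point mass at $0$.
Let $n$ be as in that lemma, and let $W$ be the smallest power of two that is at least $\max\{C_0 n, 40\sqrt{N/L}\}$.
For $T \ge T_0$ and $N \le 2^{T/5}$, we have $W \le 2^{T/8}$.
The lemma supplies functions $F_0, \dots, F_M$.

Put $\tau_j(d) = F_j(d) \ind\{d \neq 0\}/2$.
Let $U_i$ be uniform on $[0,1]$ and independent of $D_i$.
Define a law $P_j$ by setting all outcomes before period $T$ to zero and
\begin{align*}
	Y_{iT}(d) = 2 \cdot \ind\{ U_i \le (1 + \tau_j(d))/2 \} - 1.
\end{align*}
Assumptions \ref{as:DGP}--\ref{as:ordered} hold with $m = 0$ and $g(h) = \ind\{h \ge 0\}/2$, as do the additional restrictions in the theorem.
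The divergence between Bernoulli laws with means $1/2$ and $3/4$ is less than one in either direction.
Lemma \ref{lem:packing} therefore gives, for the observed data,
\begin{align*}
	\mathrm{KL}(P_j^N, P_0^N) \le \frac{Nn}{W} \le \frac{LnW}{1600} \le \frac{\log M}{16},
	\qquad
	\| \tau_j - \tau_{j'} \|^2 \ge \frac{c_* n}{2048 W} \quad (j \neq j').
\end{align*}

We use Theorem 2.5 of \cite{tsybakov2009} in the following form.
If $M \ge 2$, the parameters of $M+1$ laws are pairwise at distance at least $2s$, and each law has divergence at most $(\log M)/16$ from the first, then every estimator errs by at least $s$ with probability at least $1/4$ under one of the laws.
Hence the minimax risk over $P_0, \dots, P_M$ is at least
\begin{align} \label{eq:generic}
	c \, n / W \ge c \min\{ 1, T\sqrt{L/N} \}.
\end{align}
It remains to choose the designs.
Write $h = \lfloor T/4 \rfloor$.

\paragraph{The classes $\mathcal{P}_\kappa$ and $\mathcal{P}^{\mathrm{M}}$.}
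Let $L = 2^p$ be the largest power of two not exceeding $\min\{\kappa, 2^h\}$.
Let $\Pi$ be uniform on the paths with $d_{T-h+t} = 1 - d_t$ for $t \le p$.
Then $\Pi(d) \le L 2^{-T}$, so Assumption \ref{as:kappa} holds with uniform $a_t$ and $b_t$.
Taking $c_t = 2^{t-1}\ind\{t \le p\}$ and $\varphi$ the identity shows that $\Pi$ is an $(L,1)$-design.
Either $L > \kappa/2$ or $L = 2^h \ge N$, and in both cases \eqref{eq:generic} gives the claim for $\mathcal{P}_\kappa$.
For $\kappa = 1$, the law $\Pi$ is uniform and hence Markov, which gives the claim for $\mathcal{P}^{\mathrm{M}}$.

\paragraph{The class $\mathcal{P}^{\mathrm{FE}}$.}
Let $\alpha_i$ be uniform on $[-1,1]$ and $\gamma_t = \rho_t = 0$.
Set $\lambda_t = 1$ in the first $h$ periods, $\lambda_t = -1$ in the last $h$ periods, and $\lambda_t = 0$ otherwise.
Take $c_t = 1$ and $\varphi(y) = \lfloor y/(4\sqrt{h}) \rfloor$.
Given $\alpha_i$, the statistics $y$ and $y'$ in \eqref{eq:labels} are independent $\mathrm{Binomial}(h, \Lambda(\alpha_i))$ variables.

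Let $K_l = [(4l+1)/\sqrt{h}, (4l+3)/\sqrt{h}]$.
If $\Lambda(\alpha_i) \in K_l$, Chebyshev's inequality gives $\varphi(y) = \varphi(y') = l$ with conditional probability at least $9/16$.
For $T \ge T_0$, the number $L$ of integers $l$ with $K_l \subset [\Lambda(-1), \Lambda(1)]$ is at least $c\sqrt{T}$.
For each of them, $\bP(\Lambda(\alpha_i) \in K_l) \ge 4/\sqrt{h}$, because $\Lambda' \le 1/4$.
Thus $\Pi$ is an $(L, c_*)$-design with an absolute $c_*$, and \eqref{eq:generic} completes the proof.
\qed

\section{Lemmas} \label{sec:lemma}

The first lemma bounds a sum of maximized likelihoods, as in \cite{shtarkov1987}.

\begin{lemma} \label{lem:logit}
In Example \ref{ex:FE}, Assumption \ref{as:kappa} holds with $\kappa = 3(\sqrt{T} + 2)$.
\end{lemma}

\begin{proof}
Let $p_\alpha(x)$ be the probability of the past $x \in \{0,1\}^t$ given $\alpha$.
Its logarithm has second derivative at least $-T/4$.
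Take the equally spaced grid of $\lceil \sqrt{T} \rceil + 1$ points on $[-1,1]$, including the endpoints.
A maximizer of $p_\alpha(x)$ is either an endpoint or a stationary point within $T^{-1/2}$ of the grid.
By Taylor's theorem, $\sup_\alpha p_\alpha(x)$ is at most $e^{1/8}$ times the maximum over the grid.
Therefore $\sum_x \sup_\alpha p_\alpha(x) \le e^{1/8}(\sqrt{T} + 2)$.
Finally,
\begin{align*}
	\Pi(x,y) \le \Big( \sup_\alpha p_\alpha(x) \Big) \sum_{z \in \{0,1\}} \bE[ p_{\alpha_i}(y \mid z) ],
\end{align*}
and the second factor sums to $2$ over $y$.
\end{proof}

We now give the main construction.
Let $n = 2^K$ with $K \ge 1$.
For $1 \le j \le n$, let $\mathrm{val}(j)$ be the largest $i$ such that $2^i$ divides $j$, and set
\begin{align*}
	k_j = \lceil 10 + \ell(\mathrm{val}(j)) \rceil,
	\qquad
	\ell(i) = i + \tfrac14 \min\{i, K - i\}.
\end{align*}
The function $\ell$ is increasing on $[0,K]$.
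Since $\sum_j \mathrm{val}(j) = n - 1$ and at most $n 2^{-i}$ indices have $\mathrm{val}(j) = i$,
\begin{align} \label{eq:budget}
	2 \sum_{j=1}^n k_j \le 25 n,
	\qquad
	\sum_{j=1}^n 4^{k_j} \le 4^{11} n \sum_{i=0}^K 2^{i + (K-i)/2} \le 4^{12} n^2.
\end{align}

Let $\xi_j$ and $\xi_j'$ be uniform on $\{0, \dots, 2^{k_j} - 1\}$, all independent.
Define the random \textit{rounding} maps on $\mathbb{Z}$ by
\begin{align*}
	R_j(v) = 2^{k_j} \left\lfloor \frac{v + \xi_j}{2^{k_j}} \right\rfloor + \xi_j' - 2^{k_j - 1}.
\end{align*}
Let $\sigma = (\sigma_{j,v})$ be a binary array of \textit{switches}, indexed by $j \le n$ and even $v \in \mathbb{Z}$.
Define the \textit{push} $Q_j^\sigma(v)$ to be $v + \sigma_{j,v}$ for even $v$, and $v$ for odd $v$.
All these maps are nondecreasing.

Let $S$ and $\Theta$ be uniform on sets $I$ and $I'$ of $W$ consecutive integers, independently of each other and of the roundings.
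Set
\begin{align*}
	S_1^\sigma = S,
	\qquad
	S_{j+1}^\sigma = R_j(Q_j^\sigma(S_j^\sigma)),
	\qquad
	F_\sigma = \ind\{ S_{n+1}^\sigma \ge \Theta \}.
\end{align*}
We write $\sigma = \bm{0}$ and $\sigma = \bm{1}$ for the constant arrays.

\begin{lemma} \label{lem:core}
There is an absolute constant $C_0 \ge 32$ such that the following hold for every even $W \ge C_0 n$.
\begin{enumerate}[(i)]
	\item $\bP(F_\sigma \neq F_{\bm{0}}) \le n/W$ for every $\sigma$.
	\item If $I' = I + 1$, then for each $j \le n$ at least $W/4$ even integers $v \in I$ satisfy
	\begin{align*}
		\bP( F_\sigma = \sigma_{j,v} \text{ for all $\sigma$} ) \ge \frac{1}{4W^2}.
	\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: Backward thresholds.}
Let $\Theta_j^\sigma$ be the smallest stock, just after push $j$, from which the remaining maps end at or above $\Theta$.
Then
\begin{align} \label{eq:meet}
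	F_\sigma = \ind\{ Q_j^\sigma(S_j^\sigma) \ge \Theta_j^\sigma \},
	\qquad
	S_j^{\bm{0}} \le S_j^\sigma \le S_j^{\bm{1}},
	\qquad
	\Theta_j^{\bm{1}} \le \Theta_j^\sigma \le \Theta_j^{\bm{0}}.
\end{align}
The variables $S_j^\sigma$ depend only on $S$ and the roundings before $j$.
The variables $\Theta_j^\sigma$ depend only on $\Theta$ and the roundings from $j$ onward.
These two families are therefore independent.

Thresholds move backward through $R_j$ by the map
\begin{align*}
	R_j^*(\theta) \coloneqq \min\{ v : R_j(v) \ge \theta \}
	= 2^{k_j} \left\lceil \frac{\theta - \xi_j' + 2^{k_j - 1}}{2^{k_j}} \right\rceil - \xi_j.
\end{align*}
They move backward through $Q_j^{\bm{1}}$ by $\theta \mapsto \theta - \ind\{\theta \text{ is odd}\}$.
With $k = k_j$, each of $R = R_j$ and $R = R_j^*$ has three properties.
\begin{enumerate}[(a)]
	\item $R$ is nondecreasing, and $R(v') - R(v)$ is always a multiple of $2^k$.
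	\item $|R(v) - v| \le 2^{k+1}$. For every $v$, the mean of $R(v) - v$ is $-1/2$ for $R_j$ and $1/2$ for $R_j^*$.
	\item $\sum_v \bP(R(v) = u) = 1$ for every integer $u$.
\end{enumerate}
Property (b) follows from $\bE[2^k \lfloor (v + \xi_j)/2^k \rfloor] = v$ and the analogous identity for the ceiling.
For (c), the residue of $u$ modulo $2^k$ determines the variable added outside the rounding, an event of probability $2^{-k}$.
On that event, exactly $2^k$ inputs lead to $u$.
By (c) and induction,
\begin{align} \label{eq:flat}
	\bP(S_j^{\bm{0}} = v) \le 1/W,
	\qquad
	\bP(\Theta_j^{\bm{0}} = v) \le 1/W
	\qquad \text{for all $j$ and $v$.}
\end{align}

\textit{Step 2: Proof of (i).}
Let $\sigma^{(u)}$ turn on all switches at stages $1, \dots, u$ and none later.
By \eqref{eq:meet}, $F_{\sigma^{(u)}} \neq F_{\sigma^{(u-1)}}$ requires $\Theta_u^{\bm{0}} = S_u^{\bm{1}} + 1$.
This has probability at most $1/W$ by independence and \eqref{eq:flat}.
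Sum over $u$ and use $F_{\bm{0}} \le F_\sigma \le F_{\bm{1}}$.

\textit{Step 3: Earlier switches are usually forgotten.}
Fix $u < j$.
The stocks under $\sigma^{(u)}$ and $\sigma^{(u-1)}$ differ by $0$ or $1$ just after push $u$.
From then on they undergo the same roundings and no pushes.
By (a) and (b), their difference is a nonnegative martingale with mean at most one, and it stays at zero once it reaches zero.
After rounding $i$ it is a multiple of $2^{k_i}$.
Markov's inequality bounds the probability that it is nonzero at stage $j$ by $\min_{u \le i < j} 2^{-k_i}$.

Among the $r = j - u$ consecutive indices in this minimum, one is divisible by $2^{\lfloor \log_2 r \rfloor}$.
Summing over $u$, and grouping terms by $i = \lfloor \log_2 r \rfloor$, gives
\begin{align} \label{eq:forget}
	\bP(S_j^{\bm{1}} \neq S_j^{\bm{0}})
	\le 2^{-10} \sum_{i=0}^K 2^{i - \ell(i)}
	\le 2^{-10} \cdot \frac{2}{1 - 2^{-1/4}}
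	< \frac{1}{50}.
\end{align}
For thresholds, turn on the pushes in the order $n, n-1, \dots, j+1$.
Push $u$ changes the threshold by at most one and is followed by the $u - j$ maps $R_{u-1}^*, \dots, R_j^*$.
The same argument gives $\bP(\Theta_j^{\bm{1}} \neq \Theta_j^{\bm{0}}) < 1/50$.

\textit{Step 4: The stock stays in its window.}
By (b), $S_j^{\bm{0}} - S + (j-1)/2$ is a sum of martingale differences.
So \eqref{eq:budget} gives $\bE(S_j^{\bm{0}} - S)^2 \le Cn^2$.
For $S_j^{\bm{0}}$ to leave $I$, either $S$ is within $W/200$ of an end of $I$, or the displacement exceeds $W/200$.
For large enough $C_0$,
\begin{align} \label{eq:window}
	\bP(S_j^{\bm{0}} \notin I) \le \frac{1}{100} + \frac{2}{W} + \frac{Cn^2}{W^2} \le \frac{1}{50}.
\end{align}
Likewise, $\bP(\Theta_j^{\bm{0}} \notin I') \le 1/50$.

\textit{Step 5: Proof of (ii).}
By \eqref{eq:flat}--\eqref{eq:window}, the $W$ numbers $\bP(S_j^{\bm{0}} = S_j^{\bm{1}} = v)$, $v \in I$, are each at most $1/W$ and sum to at least $24/25$.
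Hence at most $2W/25$ of them are below $1/(2W)$.
The same holds for the numbers $\bP(\Theta_j^{\bm{0}} = \Theta_j^{\bm{1}} = v+1)$, $v \in I$.
This leaves at least $W/2 - 4W/25 \ge W/4$ even values of $v$ for which both numbers are at least $1/(2W)$.
For such $v$, the two events occur together with probability at least $1/(4W^2)$, by independence.
On their intersection, \eqref{eq:meet} gives $F_\sigma = \ind\{v + \sigma_{j,v} \ge v + 1\} = \sigma_{j,v}$ for every $\sigma$.
\end{proof}

It remains to generate this construction from a treatment path.
Let $h = \lfloor T/4 \rfloor$.
Call a law $\Pi$ on $\{0,1\}^T$ an \textit{$(L, c_*)$-design} if two conditions hold.
First, the middle $T - 2h$ coordinates are independent fair bits, independent of the other coordinates.
Second, there are integers $c_1, \dots, c_h \ge 0$ and a nondecreasing $\varphi: \mathbb{Z} \to \mathbb{Z}$ such that
\begin{align} \label{eq:labels}
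	y = \sum_{t=1}^h c_t d_t,
	\qquad
	y' = \sum_{t=1}^h c_t (1 - d_{T-h+t})
\end{align}
satisfy $\Pi(\varphi(y) = \varphi(y') = l) \ge c_*/L$ for at least $L$ integers $l$.

\begin{lemma} \label{lem:packing}
Let $T \ge 200$, and let $n$ be the largest power of two not exceeding $T/100$.
Let $W$ be a power of two with $C_0 n \le W \le 2^{T/8}$, and let $\Pi$ be an $(L, c_*)$-design.
There are functions $F_0, \dots, F_M$, with $M \ge 2$ and $\log M \ge LnW/100$, such that
\begin{align*}
	\Pi(F_j \neq F_0) \le \frac{n}{W},
	\qquad
	\Pi(F_j \neq F_{j'}, \; d \neq 0) \ge \frac{c_* n}{256 W} \quad (j \neq j').
\end{align*}
Each $F_j$ has the form $\ind\{H_T \ge 0\}$ for an ordered effective treatment whose updates are nondecreasing in both arguments.
\end{lemma}

\begin{proof}
Use the middle coordinates, in time order, as the binary digits of
\begin{align*}
	\zeta, \; \xi_1, \; \xi_1', \; \dots, \; \xi_n, \; \xi_n', \; \zeta',
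\end{align*}
where $\zeta$ and $\zeta'$ are uniform on $\{0, \dots, W-1\}$.
By \eqref{eq:budget}, this takes at most $25n + 2\log_2 W \le T/2$ periods.
Set
\begin{align*}
	S = W\varphi(y) + \zeta,
	\qquad
	\Theta = W\varphi(y') + W - \zeta'.
\end{align*}
Then $F_\sigma$ is a function of the path.

We check that it has the required form.
In the first $h$ periods, accumulate $y$, and then replace it by $W\varphi(y)$.
Add $\zeta$ digit by digit.
Perform the pushes and roundings, adding $\xi_j$ and $\xi_j'$ digit by digit, and then add $\zeta' - W$.
Call the result $z$, so that $F_\sigma = \ind\{z \ge W\varphi(y')\}$.
Replace $z$ by
\begin{align*}
	\psi(z) = \max\Big\{ u \in \big\{0, \dots, \textstyle\sum_t c_t \big\} : W\varphi(u) \le z \Big\},
\end{align*}
with $\psi(z) = -1$ if the set is empty.
Subtract $y'$ over the last $h$ periods.
The terminal stock $\psi(z) - y'$ is nonnegative exactly when $F_\sigma = 1$.
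Every operation either applies a fixed nondecreasing map or adds a constant plus a nonnegative multiple of the current treatment.
Grouping the operations by period gives updates that are nondecreasing in both arguments.

Conditional on the first and last $h$ coordinates, Lemma \ref{lem:core} applies.
Part (i) gives $\Pi(F_\sigma \neq F_{\bm{0}}) \le n/W$.
Define $A_{j,v} = \{ d : F_\sigma(d) = \sigma_{j,v} \text{ for all } \sigma \}$.
These sets are pairwise disjoint, because two distinct switches cannot agree for every $\sigma$.
On the event $\varphi(y) = \varphi(y') = l$, the windows are $I = \{Wl, \dots, Wl + W - 1\}$ and $I' = I + 1$.
The windows $I$ for different $l$ are disjoint.
Part (ii) therefore gives at least $LnW/4$ pairs $(j,v)$ with $\Pi(A_{j,v}) \ge c_*/(4LW^2)$.
At most one of these sets contains the path $0$.
Keep $J = LnW/8$ of the remaining pairs, and fix all other switches at zero.

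The Varshamov--Gilbert bound (\citealp{tsybakov2009}, Lemma 2.9) states that, for $J \ge 8$, the cube $\{0,1\}^J$ contains the zero vector and $M \ge 2^{J/8}$ further vectors with all pairwise Hamming distances at least $J/8$.
Let $F_0, \dots, F_M$ be the corresponding functions.
Then $\log M \ge LnW(\log 2)/64 \ge LnW/100$.
Any two of these functions disagree on at least $J/8$ of the retained sets, whose total probability is at least $c_* n/(256W)$.
\end{proof}

\end{document}
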